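\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{How many Wishart-Laguerre levels fit into a cubic supercharge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far the random matrix description of the $\mathcal N=1$ supersymmetric SYK model can be extended when many consecutive levels are tested at once. Take an even number $N$ of Majorana fermions and resolve each level to about $2^{-b}$ mean spacings. For large $N$ and $b$, we show that with high probability no cubic supercharge reproduces a window of more than $(1+o(1))\binom N3(1+\frac{N}{2b})$ levels sampled from its Altland-Zirnbauer ensemble, even after a polynomial unfolding of degree up to $N^2$. The window may lie at the hard edge or at a random place in the lower half of the spectrum. For every even value of $N$ mod $8$, we then construct finely tuned couplings that attain this bound at the hard edge. They do so up to a factor $1+o(1)$ when $1\ll b\ll N$ or $b\gg N$, and up to a constant factor in between. In the first regime the optimal number of levels is $(1+o(1))N^4/(12b)$, far more than the number of couplings. The obstruction covers Gaussian couplings, while the construction makes no claim about them.
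\end{abstract}

\section{Introduction}

Random matrix theory models a chaotic Hamiltonian by the most general matrix with the same symmetries, and the possible ensembles form the Altland-Zirnbauer list \cite{AZ}. For a many-body system this replacement is drastic. The random matrix has exponentially many independent entries, while the Hamiltonian has only polynomially many couplings.

The Sachdev-Ye-Kitaev (SYK) model is a standard place to study the replacement \cite{YLX,Cotler}. In its $\mathcal N=1$ extension \cite{FGMS}, the Hamiltonian is the square of a supercharge that is cubic in $N$ Majorana fermions. Li, Liu, Xin and Zhou \cite{LLXZ} identified the class of this supercharge for each even value of $N$ mod $8$. They attached a joint eigenvalue density of Wishart-Laguerre type to each case and tested the level statistics numerically. The classification was extended in \cite{KW,SunYe,SW}, and the hard edge was tested in \cite{KW,GJV}.

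Deviations caused by the small number of couplings have also been studied. They appear as long-wavelength fluctuations of the density \cite{AB,GJV,JV} and in high moments of the spectral form factor \cite{LT}. For the quartic model, Jia and Verbaarschot \cite{JV} found numerically that, once a few polynomial modes are removed, two-point statistics agree with random matrix theory over exponentially many spacings.

We ask the corresponding question for the joint density of \cite{LLXZ}. For how many consecutive levels can it be correct, if we may choose the couplings and the unfolding as favorably as possible? Counting dimensions shows that it cannot be exact for more than $\binom N3$ levels. This count does not apply at finite resolution, because a manifold of small dimension can pass close to every point of a cube of much larger dimension.

Our answer can be summarized as follows. Suppose that levels are resolved to $b$ binary digits below the mean spacing, with $N$ and $b$ large. Then each coupling can account for at most about $1+N/(2b)$ levels. Thus the joint law fails on polynomially many levels for every distribution of couplings, including the Gaussian one. Conversely, tuned couplings reach this number at the hard edge, with the degeneracies of \cite{LLXZ}. The leading constants agree when $1\ll b\ll N$ or $b\gg N$.

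Several ingredients are borrowed. The obstruction uses Warren's theorem \cite{Warren}, in the way familiar from learning theory. Storing many bits in one real parameter is the bit extraction method of \cite{BMM}. A classical relative of our count is the theorem of Baldi and Vershynin \cite{BV} that cubic threshold functions of $N$ bits carry $(1+o(1))N^4/6$ bits. The construction uses perturbative gadgets \cite{KKR,OT}. These are known to embed any spectrum at the bottom of a sufficiently large local Hamiltonian \cite{CMP}, and a numerical search of the SYK coupling space for prescribed level statistics appears in \cite{MW}.

The standard gadgets spend a new particle on each term, which is too costly here. To reach the bound, almost all $\binom N3$ couplings must serve as independent memory cells, and almost all $N/2$ qubits must be free to receive the content of one cell. The main work is to do this with a homogeneous cubic operator, with $o(N)$ auxiliary fermions, and without extra degeneracy.

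The paper is arranged as follows. Section \ref{model} recalls the model and states the results. Section \ref{obstruction} proves the obstruction, and Section \ref{construction} gives the construction. Section \ref{conclusion} lists what remains open. The estimates on the eigenvalue distribution are proved in Appendix \ref{app}.

\section{The model and the results}\label{model}

\subsection{Supercharges and reference ensembles}

Throughout, $N$ is even and $M=\binom N3$. A \emph{cubic supercharge} is an operator
\begin{equation}
Q(C)=i\sum_{j<k<l}C_{jkl}\,\gamma_j\gamma_k\gamma_l,\qquad \{\gamma_j,\gamma_k\}=2\delta_{jk},\qquad C\in\R^M,
\end{equation}
on the Fock space of dimension $2^{N/2}$. Its spectrum is symmetric about zero. Every eigenvalue of $H=Q^2$ has multiplicity divisible by the number $d$ in the following table \cite{FGMS,LLXZ}.
\begin{center}
\begin{tabular}{c|c|c|c|c}
$N$ mod $8$ & Class of $Q$ & $d$ & $\alpha$ & $\beta$\\ \hline
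0 & BDI & 2 & 0 & 1\\
2 & DIII & 4 & 1 & 4\\
4 & CII & 4 & 3 & 4\\
6 & CI & 2 & 1 & 1
\end{tabular}
\end{center}
Put $n=2^{N/2}/d$. The \emph{levels} $0\le\lambda_1(C)\le\dots\le\lambda_n(C)$ are the eigenvalues of $|Q(C)|$, with all multiplicities divided by $d$. They are continuous in $C$, and each is an eigenvalue of $Q(C)$.

The \emph{reference ensemble} is the law on $0<s_1<\dots<s_n$ with density
\begin{equation}\label{density}
p(s)\propto\prod_{i<j}|s_i^2-s_j^2|^\beta\prod_i|s_i|^\alpha e^{-\beta s_i^2/(2n)} .
\end{equation}
This is the density in Appendix B of \cite{LLXZ}, and the energies $s_i^2$ have the Wishart-Laguerre law. We have chosen units in which the mean spacing in the lower half of the spectrum is of order one. The scale of $Q$ is carried by $C$.

\subsection{Statement of the results}

We compare levels up to an error $\delta=2^{-b}$, and define
\begin{equation}
k_0=\binom N3\Big(1+\frac{N}{2b}\Big).
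\end{equation}

\begin{theorem}[Obstruction]\label{thm:upper}
For every $\epsilon\in(0,1)$ there are $b_0$ and $N_0$ with the following property. Let $N\ge N_0$, $b\ge b_0$, $(1+\epsilon)k_0\le k\le N^5$ and $k\le K\le n/2$. Draw $s$ from \eqref{density}, and draw $j$ independently and uniformly from $\{0,\dots,K-k\}$. With probability at least $1-\epsilon$, there are no couplings $C$, real polynomial $f$ of degree at most $N^2$, and index $i$ such that
\begin{equation}\label{match}
|f(\lambda_{i+l}(C))-s_{j+l}|\le\delta\qquad\text{for }l=1,\dots,k .
\end{equation}
\end{theorem}

The choice $K=k$ gives the hard edge, and $K=n/2$ gives a typical window in the bulk. The unfolding $f$, the position $i$ and the couplings may all depend on the sample, and their sizes are unrestricted.

\begin{theorem}[Construction]\label{thm:lower}
For every $\epsilon\in(0,1)$ and $L\ge1$ there are $b_0$, $N_0$ and $\theta>0$ with the following property. Let $N\ge N_0$ and $0\le x_1\le\dots\le x_k$. Assume either of the following:
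\begin{itemize}
\item[(a)] $k\le(1-\epsilon)M$, and $\delta>0$ is arbitrary;
\item[(b)] $b_0\le b\le\theta N$, $\ k\le(1-\epsilon)MN/(2b)$, and $x_k\le Lk$.
\end{itemize}
Then some cubic supercharge satisfies $|\lambda_l(C)-x_l|<\delta$ for $l=1,\dots,k$.
\end{theorem}

Let $k_*(N,b)$ be the largest $k$ such that, with probability at least $1/2$ over $s$, some $C$ satisfies $|\lambda_l(C)-s_l|\le\delta$ for all $l\le k$.

\begin{corollary}\label{cor}
\leavevmode
\begin{itemize}
\item[(i)] If $N\to\infty$, $b\to\infty$, and $b/N$ tends to $0$ or to $\infty$, then $k_*=(1+o(1))k_0$.
\item[(ii)] For all sufficiently large $N$ and $b$, the ratio $k_*/k_0$ lies between two positive absolute constants.
\item[(iii)] The largest $k$ for which some distribution of couplings gives $(\lambda_1,\dots,\lambda_k)$ exactly the law of $(s_1,\dots,s_k)$ is $(1-o(1))M$.
\end{itemize}
\end{corollary}

\section{The obstruction}\label{obstruction}

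We cover all windows of all supercharges by small cubes, and then show that the reference ensemble gives little weight to each cube.

\subsection{Windows of a supercharge}

Warren's theorem \cite[Theorem 2]{Warren}, applied to one polynomial, says the following. If a nonzero real polynomial in $M'$ variables has degree at most $\Delta\ge1$, then the complement of its zero set has at most $6(2\Delta)^{M'}$ connected components.

Call $x\in\R^k$ \emph{matched} if \eqref{match} holds for some $C$, $f$ and $i$, with $x_l$ in place of $s_{j+l}$. Put $M'=M+N^2+1$.

\begin{lemma}\label{lem:cover}
Let $I$ be an interval of length $R\ge1$, and let $\delta\le1$. The matched vectors in $I^k$ are covered by at most
\begin{equation}
6n\Big(16R(N^2+1)2^{N/2}/\delta\Big)^{M'}
\end{equation}
cubes of half-side $3\delta$.
\end{lemma}

\begin{proof}
Take a grid of spacing $\delta$ that spans $I$ enlarged by $2\delta$ at both ends. At most $8R/\delta$ points are needed. Consider
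\begin{equation}
\Pi(C,f)=\prod_{t\in\text{grid}}\det\big(t-f(Q(C))\big).
\end{equation}
This is a real polynomial in the $M'$ couplings and coefficients of $f$. Its degree is at most $(8R/\delta)2^{N/2}(N^2+1)$. It is nonzero, as one sees by taking $f$ to be a constant off the grid.

On a component of $\{\Pi\ne0\}$, each continuous function $f(\lambda_a(C))$ avoids the grid, so it stays in one cell. If $x\in I^k$ is matched, we can move $(C,f)$ slightly into such a component while keeping all errors below $2\delta$. The component and the index $i$ then determine $k$ cells, and $x$ is within $3\delta$ of their midpoints. Warren's theorem bounds the number of components, and there are at most $n$ choices of $i$.
\end{proof}

\subsection{Windows of the reference ensemble}

We measure the crowding of a configuration $s$ near a point $x$ by
\begin{equation}
W_s(x)=\sum_i\Big(\frac1{1+(x-s_i)^2}+\frac1{1+(x+s_i)^2}\Big).
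\end{equation}
The next proposition is proved in Appendix \ref{app}. Its constants do not depend on $n$, $k$, $K$ or $j$.

\begin{proposition}\label{prop:ref}
Let $1\le k\le K\le n/2$.
\begin{itemize}
\item[(i)] $\E s_K\le cK$ for an absolute constant $c$.
\item[(ii)] For every $\epsilon>0$ there is $L$ such that, for $j$ uniform in $\{0,\dots,K-k\}$, the bounds
\begin{equation}\label{good}
s_{j+k}\le Ln,\qquad s_{j+k}-s_{j+1}\le Lk,\qquad \sum_{l=1}^kW_s(s_{j+l})\le Lk
\end{equation}
hold together with probability at least $1-\epsilon$.
\item[(iii)] For every $L$ there is $c_L$ such that, for all fixed $j$, $x\in\R^k$ and $0<\rho\le1$,
\begin{equation}
\Prob\Big(\max_{l\le k}|s_{j+l}-x_l|\le\rho,\ \ \sum_{l=1}^kW_s(s_{j+l})\le Lk\Big)\le(c_L\rho)^k .
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Choose $L$ so that \eqref{good} fails with probability at most $\epsilon/2$. When \eqref{good} holds, the window lies in an interval $[y,y+Lk+1]$ with an integer $0\le y\le Ln$. Condition on $j$. Apply Lemma \ref{lem:cover} to each such interval, and Proposition \ref{prop:ref}(iii) with $\rho=3\delta$ to each cube. The probability that \eqref{good} holds and the window is matched is then at most
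\begin{equation}
6n(Ln+1)\Big(16(Lk+1)(N^2+1)2^{N/2+b}\Big)^{M'}\big(3c_L2^{-b}\big)^k .
\end{equation}
Since $k\le N^5$, the binary logarithm of this bound is at most
\begin{equation}
M'\big(N/2+b+O_\epsilon(\log N)\big)-k\big(b-\log_2 (3c_L)\big).
\end{equation}
The first term is $(1+o(1))bk_0$ as $N\to\infty$, uniformly in $b\ge1$. The term subtracted is at least $(1+\epsilon/2)bk_0$ when $b_0$ is large. So the probability is below $\epsilon/2$ for large $N$.
\end{proof}

\section{The construction}\label{construction}

Almost all fermions will form a \emph{memory} of about $N/2$ qubits, and the couplings among them will hold the data. A small \emph{controller} selects one of these couplings. A state has low energy only if the memory displays the digits stored in the selected coupling. The controller also selects one part of the displayed word, and this part determines the level. A \emph{seed} of at most twelve fermions takes care of $N$ mod $8$.

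\subsection{Low-energy limits}

Given a Hermitian matrix of size at most $2^{N/2}$, sort the absolute values of its eigenvalues and pad the list with $\infty$ to length $2^{N/2}$. We call the matrix \emph{attainable with $N$ fermions} if this list is a limit, in $[0,\infty]^{2^{N/2}}$, of lists of cubic supercharges on $N$ fermions. The attainable lists form a closed set, so limits may be taken repeatedly at fixed $N$. We use the following standard form of second-order perturbation theory.

\begin{lemma}\label{lem:pert}
Let $Q_0,V_1,V_0$ be Hermitian. Let $P$ project onto $\ker Q_0$, and suppose that $PV_1P=0$. If $Q_t=t^2Q_0+tV_1+V_0$ is attainable with $N$ fermions for all $t>0$, then so is
\begin{equation}
Q_{\rm eff}=P\big(V_0-V_1Q_0^{-1}V_1\big)P\quad\text{on }\ker Q_0 .
\end{equation}
Here the inverse is taken on the orthogonal complement of the kernel.
\end{lemma}

\begin{proof}
Write $Q_t-i$ in blocks with respect to the kernel and its complement. The second diagonal block is $t^2(Q_0+O(1/t))$, and the off-diagonal blocks are $tV_1+O(1)$. The Schur complement therefore tends to the invertible matrix $Q_{\rm eff}-i$. Block inversion gives $(Q_t-i)^{-1}\to(Q_{\rm eff}-i)^{-1}\oplus0$. The singular values of these resolvents converge, and hence so do the padded lists.
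\end{proof}

\subsection{From fermions to spins}

Consider an even number of Majoranas, which we call \emph{bare}, together with a number of spins with Pauli matrices $\sigma_a^\mu$. The spin operators commute with the bare Majoranas. One bare Majorana, $\gamma_0$, is distinguished. We allow two kinds of terms.
\begin{itemize}
\item \emph{Direct terms} are $\gamma\sigma_a^\mu$ and $i\gamma\gamma'\gamma''$, where $\gamma,\gamma',\gamma''$ are distinct bare Majoranas.
\item \emph{Mediated terms} are $\gamma_0Z_1Z_2Z_3$. Here $Z_1$ and $Z_2$ are Pauli matrices on two different spins. The factor $Z_3$ is either a Pauli matrix on a third spin, or $i\gamma\gamma'$ for two bare Majoranas other than $\gamma_0$. The \emph{support} of the term is its set of two or three spins.
\end{itemize}

\begin{lemma}\label{lem:spin}
Take any real combination of direct and mediated terms in which at most two mediated terms have the same support. It is attainable with the bare Majoranas and four more Majoranas for each spin.
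\end{lemma}

\begin{proof}
Give spin $a$ two fermion modes $e_{a\uparrow},e_{a\downarrow}$, with total occupation $\nu_a$. Set
\begin{equation}
Q_0=\gamma_0B,\qquad B=\sum_a\omega_a(\nu_a-1),
\end{equation}
with rationally independent $\omega_a$. This is a cubic supercharge, and its kernel is the space where all $\nu_a=1$. There $\sigma_a^\mu$ is represented by the Majorana bilinear $e_a^\dagger\sigma^\mu e_a$. So every direct term is the restriction of a cubic supercharge and can be placed in $V_0$.

For a mediated term $T$, choose annihilation operators $f_1,f_2,f_3$ such that $2f_i^\dagger f_i-1=Z_i$ on the kernel. For $Z_3=i\gamma\gamma'$, take $(\gamma+i\gamma')/2$. For a spin factor, quantize along its axis and take either $e_{a\uparrow}$ or $e_{a\downarrow}^\dagger$. The first choice lowers $\nu_a$ and the second raises it. For the first term on a given support, lower all its spins. For the second term, raise exactly one of them. Then $a_T=f_1f_2f_3$ shifts the occupations by a vector $v_T$, and the vectors $\pm v_T$ are nonzero and all distinct.

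Take $V_1=\sum_Tg_T(a_T+a_T^\dagger)$ with real $g_T$. This is a cubic supercharge that anticommutes with $\gamma_0$, and $PV_1P=0$. Products of different terms do not return to the kernel. Using $a_T^\dagger a_T=\prod_i\frac{1+Z_i}2$ and $a_Ta_T^\dagger=\prod_i\frac{1-Z_i}2$ there, we obtain
\begin{equation}
-PV_1Q_0^{-1}V_1P=\gamma_0\sum_T\frac{g_T^2}{\omega\cdot v_T}\big(a_T^\dagger a_T-a_Ta_T^\dagger\big)
=\gamma_0\sum_T\frac{g_T^2}{4\,\omega\cdot v_T}\big(Z_1Z_2Z_3+Z_1+Z_2+Z_3\big).
\end{equation}
Reversing the axis used for $Z_1$ changes the sign of the product and keeps $v_T$. So each mediated term can be given any real coefficient. The remaining terms $\gamma_0Z_i$ are direct, and we cancel them in $V_0$. Lemma \ref{lem:pert} completes the proof.
\end{proof}

\subsection{Memory, controller and seed}

\paragraph{The memory.} Let $m$ be a multiple of $4$. The memory consists of $2m$ bare Majoranas in blocks of eight, as in \cite{FK}. Label the Majoranas of a block by $x\in\mathbb F_2^3$, and consider the four sets
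\begin{equation}
\{x_1=1\},\qquad\{x_2=1\},\qquad\{x_3=1\},\qquad\{x_1=0\}.
\end{equation}
They have size four and even pairwise intersections, and their indicator functions are linearly independent. The corresponding quartic monomials are therefore independent commuting involutions. Over all blocks there are $m$ of them. We write the $j$-th as
\begin{equation}
Z_jZ_j'=1-2z_j,
\end{equation}
where $Z_j$ and $Z_j'$ are bilinears $i\gamma\gamma'$ on disjoint pairs. The \emph{words} $z\in\{0,1\}^m$ label a basis of the memory.

The Majorana $x$ flips the bits of its block in the pattern $(x_1,x_2,x_3,1+x_1)$. These eight patterns are distinct and have between one and three nonzero entries. An \emph{address} $A$ is a triple of memory Majoranas from three different blocks. Let $\Gamma_A=i\gamma\gamma'\gamma''$ be its monomial, and let $F(A)$ be the set of bits that it flips. Then $F(A)$ is nonempty, has at most nine elements, and determines $A$. The number of addresses is
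\begin{equation}\label{addresses}
M_m=8^3\binom{m/4}3=\big(1-O(1/m)\big)\frac{(2m)^3}6 .
\end{equation}
Below, $V=\sum_AC_A\Gamma_A$ has arbitrary real coefficients.

\paragraph{The controller.} The controller consists of \emph{sites}, each made of two spins. A site costs eight fermions. On a site $u$ define
\begin{equation}
R_u=\sigma^x_{u1}\sigma^x_{u2},\qquad S_u=\tfrac12(\sigma^z_{u1}+\sigma^z_{u2}),\qquad y_u=S_u^2=\tfrac12(1+\sigma^z_{u1}\sigma^z_{u2}).
\end{equation}
The operator $S_u$ anticommutes with $R_u$. The space $R_u=1$ has a basis labeled by the bit $y_u\in\{0,1\}$.

\paragraph{The seed.} The seed contains $\gamma_0$ and a spin $\sigma$, and we put $X=\gamma_0\sigma^z$. Its full content, and one or two further operators $Y_a$, depend on $N$ mod $8$.
\begin{center}
\begin{tabular}{c|c|c|c|c|c|c}
$N$ mod $8$ & Bare Majoranas & Spins & Fermions & $Y_a$ & $\iota$ & $\dim\mathcal K$\\ \hline
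0 & $\gamma_0,\dots,\gamma_3$ & $\sigma$ & 8 & $\gamma_1\sigma^x,\ \gamma_2\sigma^y$ & 2 & 2\\
2 & $\gamma_0,\gamma_1$ & $\sigma,\tilde\sigma$ & 10 & $\gamma_0\tilde\sigma^z$ & 0 & 4\\
4 & $\gamma_0,\dots,\gamma_3$ & $\sigma,\tilde\sigma$ & 12 & $\gamma_0\tilde\sigma^z,\ i\gamma_0\gamma_1\gamma_2$ & 0 & 4\\
6 & $\gamma_0,\gamma_1$ & $\sigma$ & 6 & $\gamma_1\sigma^x$ & 1 & 2
\end{tabular}
\end{center}
In each row, $X$ and the $Y_a$ are direct terms and are independent commuting involutions. The column $\iota$ counts the $Y_a$ that anticommute with $\gamma_0$; the others commute with it. The space $\mathcal K$ is defined by $XY_a=1$ for all $a$. Each condition halves the dimension of the seed, which gives $\dim\mathcal K=d$ in all four cases. Note that $X$ commutes with the bits $z_j$ and anticommutes with each $\Gamma_A$, while $XY_a$ commutes with both.

\medskip
The next lemma obtains one interaction from every \emph{pair} of sites. This is what keeps the controller small.

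\begin{lemma}\label{lem:pairs}
For each pair of sites $u<v$, choose an index $j(u,v)$ and a function $\kappa_{uv}:\{0,1\}\to[0,\infty)$. Let $\phi$ be a real affine function of the bits $y_u$. Then
\begin{equation}\label{pairs}
X\Big(\phi(y)-\sum_{u<v}y_uy_v\,\kappa_{uv}(z_{j(u,v)})\Big)+V,
\end{equation}
restricted to the space where all $R_u=1$ and all $XY_a=1$, is attainable with the fermions of the memory, the controller and the seed. Each joint eigenspace of $(y,z)$ in this space has dimension $d$.
\end{lemma}

\begin{proof}
Put $D=\sum_u(1-R_u)+\sum_a(1-XY_a)$, and take
\begin{equation}
Q_0=XD,\qquad V_1=\gamma_0\sum_{u<v}S_uS_vB_{uv},\qquad V_0=X\phi(y)+V .
\end{equation}
Here $B_{uv}=g_{uv}Z_j+g'_{uv}Z_j'$ with $j=j(u,v)$ and real coefficients. Lemma \ref{lem:spin} applies to $t^2Q_0+tV_1+V_0$. Indeed, the spin $\sigma$ and the two spins of a site support two mediated terms, which come from $XR_u$ and $Xy_u$. Two spins on different sites support two mediated terms, which come from $V_1$. All other terms are direct.

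The kernel of $Q_0$ is the stated space. The term $uv$ of $V_1$ reverses exactly $R_u$, $R_v$ and $\iota$ of the operators $XY_a$. It therefore maps the kernel into the space $D=4+2\iota$, and different pairs give different eigenvalues of the $R$'s. Since $V_1$ commutes with $X$,
\begin{equation}
-PV_1Q_0^{-1}V_1P=-\frac{X}{4+2\iota}\sum_{u<v}y_uy_vB_{uv}^2 .
\end{equation}
Finally, $B_{uv}^2$ equals $(g_{uv}+g_{uv}')^2$ when $z_j=0$, and $(g_{uv}-g_{uv}')^2$ when $z_j=1$. These can be any two nonnegative numbers. Now apply Lemma \ref{lem:pert}.
\end{proof}

\subsection{Programming the controller}

Call a function of $r\in\{0,1\}^\ell$ \emph{cheap} if a circuit of $(\log m)^{O(1)}$ NAND gates computes it. Arithmetic and comparisons on a bounded number of integers with $O(\log m)$ digits are cheap. Let $\mathcal R\subset\{0,1\}^\ell$ be a set with a cheap membership test, and call its elements \emph{programs}.

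A \emph{prefix sum} is a function
\begin{equation}\label{prefix}
(r,z)\mapsto\sum_{j\le J(r)}a_jz_j,
\end{equation}
where the real weights $a_j$ are arbitrary and $J(r)\in\{0,\dots,m\}$ is cheap. We call $h(r,z)$ \emph{simple} if it is a real affine function of $r$ plus a bounded number of prefix sums. For example, a single term $a_{J(r)}z_{J(r)}$ is simple, being a difference of two prefix sums. In our applications, all constants implicit in these definitions are absolute.

\begin{lemma}\label{lem:program}
Let $h$ be simple. Consider $Xh(r,z)+V$ on the space of $\mathcal K$, the memory, and a register with basis $\mathcal R$. It is attainable for every even
\begin{equation}\label{budget}
N\ge2m+O(\ell)+\sqrt m\,(\log m)^{O(1)} .
\end{equation}
This bound does not depend on the real coefficients in $h$ and $V$.
\end{lemma}

\begin{proof}
Arrange the indices $j$ row by row in a square array of side $\lceil\sqrt m\,\rceil$. Then
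\begin{equation}
\mathbf 1[j\le J]=\mathbf 1[\operatorname{row}j<\operatorname{row}J]\cdot1+\mathbf 1[\operatorname{row}j=\operatorname{row}J]\cdot\mathbf 1[\operatorname{col}j\le\operatorname{col}J],
\end{equation}
where $J=0$ is assigned a row before the first. For each of the two products, compute the first factor on a new wire for every row, and the second factor on a new wire for every column. Do this for each prefix sum, and include the membership test. The resulting circuit has $\ell+\sqrt m(\log m)^{O(1)}$ wires. The function $h$ is now an affine function of the input wires plus terms $a_jww'z_j$, and no pair of wires $\{w,w'\}$ occurs twice.

A gate $w''=\operatorname{NAND}(w,w')$ is equivalent to the equation $w+w'=2(1-w'')+w'''$, where the additional wire $w'''\in\{0,1\}$ is uniquely determined. Represent every wire $w$ by two sites, meant to carry $w$ and $1-w$. The bound \eqref{budget} leaves room for these sites. Choose the seed according to $N$ mod $8$, and use the remaining fermions for spare sites.

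We impose the following integer linear equations on $y$: the two sites of each wire sum to $1$, every gate equation holds, the membership test accepts, and the spare sites carry $0$. The solutions correspond one-to-one to programs. Adding the equations with rationally independent weights gives an affine function $\phi_0(y)$ that vanishes exactly on the solutions.

Two wires $w,w'$ give four pairs of sites, one site from each. On solutions, the four products $y_uy_v$ are the indicators of the four values of $(w,w')$. Hence any real function of $(w,w',z_j)$ equals a large constant minus $\sum y_uy_v\kappa_{uv}(z_j)$ over these four pairs, with $\kappa_{uv}\ge0$. So $Xh+V$ is the restriction to the solutions of an operator $V_0$ of the form \eqref{pairs}. The operator $t^2X\phi_0+V_0$ has the same form. Lemma \ref{lem:pert} with $Q_0=X\phi_0$ and $V_1=0$ finishes the proof.
\end{proof}

\subsection{Reading one coupling}

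All terms of $V$ act on the memory at once, and the controller cannot switch them off. We suppress all but one of them by keeping a short checksum of the word in the controller.

\begin{proposition}\label{prop:read}
Let $A(r)$ be a cheap address, let $h$ be simple, and choose any number $w_A\ge0$ for each address. Consider the values
\begin{equation}\label{values}
\big|w_{A(r)}+h(r,z)\big|,\qquad r\in\mathcal R,\quad z\in\{0,1\}^m,\quad z_j=0\text{ for all }j\in F(A(r)).
\end{equation}
The list containing each of them $d$ times is attainable for every even $N$ satisfying a bound of the form \eqref{budget}.
\end{proposition}

\begin{proof}
Append to the program nine binary integers $c_0,\dots,c_8$, each with enough digits to reach $m^9$. Write $F=F(A(r))$ and $\tau=z_{\min F}$. Consider the equations
\begin{equation}\label{checks}
z_j=\tau\quad(j\in F),\qquad\qquad\sum_{j\notin F}j^qz_j=c_q\quad(q=0,\dots,8).
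\end{equation}
The set $F$ has at most nine elements, and they are cheap functions of $r$. So \eqref{checks} expresses the vanishing of a bounded number of integer-valued simple functions. Add these with rationally independent weights to obtain a simple function $h_0$ that vanishes exactly when \eqref{checks} holds. Let $P$ project onto these states.

Suppose that, for one extended program, $\Gamma_I$ takes a word satisfying \eqref{checks} to another such word. Outside $F$, the difference of the two words has at most nine nonzero entries, and it is orthogonal to the vectors $(j^q)_j$ for $q=0,\dots,8$. By the Vandermonde determinant, it vanishes there. Thus $F(I)$ is a nonempty subset of $F$. The first equations in \eqref{checks} force $F(I)=F$, so $I=A(r)$. Conversely, $\Gamma_{A(r)}$ preserves \eqref{checks}. Therefore $PVP=C_{A(r)}\Gamma_{A(r)}$.

Now use Lemma \ref{lem:program}, and Lemma \ref{lem:pert} with $Q_0=Xh_0$ and $V_1=0$. They show that $Xh'+C_{A(r)}\Gamma_{A(r)}$ is attainable on the range of $P$, for every $h'=t^2\tau+h$ and all $C_A$. Choosing $C_A=t\sqrt{w_A}$ gives
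\begin{equation}
t^2X\tau+t\sqrt{w_{A(r)}}\,\Gamma_{A(r)}+Xh .
\end{equation}
The operator $\Gamma_{A(r)}$ flips $\tau$, and $\Gamma_AX\Gamma_A=-X$. A last application of Lemma \ref{lem:pert} gives $X(h+w_{A(r)})$ on the states with $\tau=0$. Each pair $(r,z)$ in \eqref{values} has exactly one checksum, and so it contributes exactly $d$ states. Since $X^2=1$, this is the claimed list.
\end{proof}

\subsection{Writing the levels}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Let the programs be the addresses. By \eqref{budget} and \eqref{addresses}, we can take $2m=N-o(N)$ and $M_m\ge k$. Put $h=\Lambda\sum_jz_j$. Let $w_A$ take the values $x_1,\dots,x_k$ on $k$ addresses, and the value $\Lambda$ on the others. The values \eqref{values} are then $x_1,\dots,x_k$ and numbers that are at least $\Lambda$. Take $\Lambda>x_k$ and apply Proposition \ref{prop:read}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
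We first encode the list. Put $u_0=0$ and $u_l=\lfloor x_l/\delta\rfloor$, so that $u_k\le Lk2^b$. Let $b'=\lceil b+\log_2(Lb)\rceil+1$. A \emph{field} consists of an increment with $b'$ binary digits and one flag bit. Divide each $u_l-u_{l-1}$ by $2^{b'}-1$. Record the quotient as that many unflagged fields with increment $2^{b'}-1$, followed by one flagged field holding the remainder. Since $2^{b'}-1\ge Lb2^b$, this takes at most $k(1+1/b)$ fields. The sum of all increments up to and including the $l$-th flagged field is $u_l$.

Cut the $m$ memory positions into consecutive fields of length $b'+1$. Order the addresses, and write the encoded sequence into words $z^A$, one address after another. In $z^A$, skip the at most nine fields that meet $F(A)$. All unused positions hold zeros. Let $o_A$ be the sum of the increments in the words before $z^A$.

A program is a triple $r=(A,a,o)$. It consists of an address, the number $a$ of a field, and a binary integer $o$ with enough digits to reach $Lk2^b$. Its length is $\ell=b+O_L(\log N)$, so \eqref{budget} allows $2m=N-O(b)-o(N)$. The number of available fields is at least
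\begin{equation}
M_m\Big(\Big\lfloor\frac m{b'+1}\Big\rfloor-9\Big)\ge\frac{MN}{2b}\Big(1-O\Big(\frac bN\Big)-O\Big(\frac{\log(Lb)}b\Big)-o(1)\Big).
\end{equation}
This exceeds $k(1+1/b)$ when $\theta$ is small and $b_0$, $N_0$ are large. So the sequence fits.

Define the injective integer function $\operatorname{code}(z,o)=\sum_j2^{j-1}z_j+2^mo$. Let $\operatorname{inc}_a(z)$ and $\operatorname{flag}_a(z)$ be the contents of field $a$. Take
\begin{align}
w_A&=2\Lambda\operatorname{code}(z^A,o_A),\\
h(r,z)&=\Lambda\big(1-\operatorname{flag}_a(z)-2\operatorname{code}(z,o)\big)+\delta\Big(o+\sum_{a'\le a}\operatorname{inc}_{a'}(z)\Big).
\end{align}
The last sum is a prefix sum, with binary place values as weights on the increments and zero weights on the flags. Hence $h$ is simple.

The coefficient of $\Lambda$ in $w_A+h$ is an integer. It vanishes exactly when $\operatorname{flag}_a(z)=1$ and $(z,o)=(z^A,o_A)$. This happens once for each flagged field, and the resulting values are $\delta u_1,\dots,\delta u_k$. For large $\Lambda$, all other values in \eqref{values} are larger than these. Since $|\delta u_l-x_l|<\delta$ for all $l$, Proposition \ref{prop:read} provides the required supercharge.
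\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Apply Theorem \ref{thm:upper} with $\epsilon<1/2$ and $K=k=\lceil(1+\epsilon)k_0\rceil$. It gives $k_*\le(1+\epsilon)k_0$ for large $N$ and $b$. By Proposition \ref{prop:ref}(i), $s_k\le2ck$ with probability at least $1/2$. So Theorem \ref{thm:lower}(b) gives $k_*\ge\lfloor(1-\epsilon)MN/(2b)\rfloor$ for $b_0\le b\le\theta N$. Theorem \ref{thm:lower}(a) gives $k_*\ge\lfloor(1-\epsilon)M\rfloor$ for every $b$. These three bounds imply (i) and (ii).

For (iii) we use basic facts on semialgebraic sets \cite{BCR}. The map $C\mapsto(\lambda_1,\dots,\lambda_k)$ is semialgebraic. If $k>M$, its image has measure zero, while $(s_1,\dots,s_k)$ has a density. If $k\le(1-\epsilon)M$ and $N$ is large, the image is dense among the ordered nonnegative lists by Theorem \ref{thm:lower}(a). Being semialgebraic, it then contains almost every such list. Applying a semialgebraic section of the map to $(s_1,\dots,s_k)$ gives the required random couplings.
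\end{proof}

\section{Conclusion and outlook}\label{conclusion}

We have determined how many of the lowest levels of a cubic supercharge can follow the joint law of \cite{LLXZ}. The asymptotic answer is the same in all four symmetry classes, and we collect it in a table.
\begin{center}
\begin{tabular}{c|c}
Resolution $2^{-b}$ & Largest number of levels\\ \hline
$b$ a large constant & $\Theta(N^4)$\\
$1\ll b\ll N$ & $(1+o(1))\,N^4/(12b)$\\
$b$ proportional to $N$ & $\Theta(N^3)$\\
$b\gg N$, or exact & $(1+o(1))\,N^3/6$
\end{tabular}
\end{center}
The obstruction concerns many levels jointly. It is consistent with the observed agreement of spacing ratios and spectral form factors, each of which involves only a few levels at a time.

Several questions remain. Our examples use couplings of widely different sizes, and we do not prove that Gaussian couplings follow the reference law on any window. It would be interesting to know whether they also reach the scale $N^4$. We have not found the leading constant when $b$ is fixed or proportional to $N$, and we have no obstruction at coarse resolution $b<b_0$. Finally, the counting argument gives no efficient test, and one may ask whether the failure of the joint law can be detected in polynomial time.

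\appendix
\section{Estimates for the eigenvalue distribution}\label{app}

Here we prove Proposition \ref{prop:ref}. The moment bound uses loop equations, in the spirit of \cite{BMP}. The bound on small cubes is a one-dimensional version of the averaging method of \cite{Thoma}. The letter $c$ denotes positive constants that may change from line to line. We normalize $p$ on the ordered chamber and extend it to $\R^n$ by the formula \eqref{density}, which is invariant under signed permutations.

\paragraph{A moment bound.} For $\zeta$ with imaginary part $\eta\ge1$, put
\begin{equation}
a_i=\frac1{\zeta-s_i},\qquad a_i'=\frac1{\zeta+s_i},\qquad G(\zeta)=\sum_i(a_i+a_i'),\qquad v_i=a_i-a_i' .
\end{equation}
Direct calculation gives $\partial_iv_i=a_i^2+a_i'^2$, $\ v_i/s_i=2a_ia_i'$, $\ s_iv_i=\zeta(a_i+a_i')-2$, and
\begin{equation}
\frac{v_i-v_j}{s_i-s_j}+\frac{v_i+v_j}{s_i+s_j}=(a_i+a_i')(a_j+a_j').
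\end{equation}
Let $\Phi$ be smooth, bounded together with its gradient, and invariant under signed permutations. Integrating $\operatorname{div}(\Phi pv)$ over $\R^n$, we find
\begin{equation}\label{loop}
\E\Big[\Phi\Big(\frac\beta2G^2-\frac\beta n\zeta G+2\beta+\mathcal E\Big)+v\cdot\nabla\Phi\Big]=0,
\end{equation}
where
\begin{equation}
\mathcal E=\sum_i\Big(a_i^2+a_i'^2-\frac\beta2(a_i+a_i')^2+2\alpha a_ia_i'\Big).
\end{equation}
Since $\sum_i(|a_i|^2+|a_i'|^2)=|\operatorname{Im}G|/\eta$, we have $|\mathcal E|\le c|G|/\eta$.

Take $\Phi=\bar G^2$. From $|v_i|\le2/\eta$ we get $|v\cdot\nabla\Phi|\le4|G|^2/\eta^2$. So \eqref{loop} gives
\begin{equation}
\E|G|^4\le c(1+|\zeta|/n)\,\E|G|^3+c\,\E|G|^2 .
\end{equation}
By H\"older's inequality,
\begin{equation}\label{fourth}
\big(\E|G(\zeta)|^4\big)^{1/4}\le c(1+|\zeta|/n).
\end{equation}

\paragraph{Proof of (i).} Let $U(\eta)=iG(i\eta)=\sum_i2\eta/(\eta^2+s_i^2)$. By \eqref{fourth} and the trivial bound $U\le2n/\eta$, we have $\E U(\eta)^4\le c$ for all $\eta\ge1$. Equation \eqref{loop} with $\Phi=1$ gives
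\begin{equation}
\E U(\eta)^2=4+O(\eta/n+1/\eta).
\end{equation}
So there is a constant $c_1\ge4$ such that $\E U(\eta)^2\ge2$ for $c_1\le\eta\le n/c_1$. In this range, the Paley-Zygmund inequality gives $\Prob(U(\eta)\ge1)\ge2c_0$ for a constant $c_0>0$.

Suppose that $K\le n/c_1^2$, and take $\eta=c_1K$. Let $T\ge1$. On the event $s_K>T\eta$,
\begin{equation}
U(\eta)\le\frac{2K}\eta+\sum_{s_i>T\eta}\frac{2\eta}{s_i^2}\le\frac12+\frac2TU(T\eta).
\end{equation}
By Markov's inequality, the right side is at least $1$ with probability at most $c/T$. For a large constant $T$, it follows that $\Prob(s_K\le T\eta)\ge c_0$.

The density $p$ is log-concave on the chamber, so $s_K$ has a log-concave density by Pr\'ekopa's theorem. This density is at least $c_0/(T\eta)$ at some point of $[0,T\eta]$. The hazard rate of a log-concave density is nondecreasing and is at least the density. Hence $\Prob(s_K>T\eta+y)\le e^{-c_0y/(T\eta)}$ for $y\ge0$, and $\E s_K\le cK$.

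Suppose instead that $n/c_1^2<K\le n/2$. Integrating $\operatorname{div}(ps)$ gives
\begin{equation}
\frac\beta n\,\E\sum_is_i^2=n+\alpha n+\beta n(n-1).
\end{equation}
Since $s_K^2\le\frac2n\sum_is_i^2$, we get $\E s_K\le cn$, which is at most a constant times $K$.

\paragraph{Proof of (ii).} By (i), we can choose $L_1$ so that $s_K\le L_1K$ with probability at least $1-\epsilon/3$. This gives the first bound in \eqref{good}.

A given index lies in the window with probability at most $\min(1,\frac k{K-k+1})\le2k/K$, and the same holds for a given gap. Thus $\E(s_{j+k}-s_{j+1})\le(2k/K)\E s_K\le ck$.

For an integer $y\ge0$, the interval $[y,y+1)$ contains at most $2W_s(y)$ levels, and $W_s\le cW_s(y)$ on it. Also $W_s(y)\le|G(y+i)|$. So, on the event $s_K\le L_1K$,
\begin{equation}
\sum_{i\le K}W_s(s_i)\le c\sum_{0\le y\le L_1K}|G(y+i)|^2 .
\end{equation}
By \eqref{fourth}, the right side has mean $O_\epsilon(K)$. The sum over the window, restricted to the same event, therefore has mean $O_\epsilon(k)$. Markov's inequality gives the other two bounds in \eqref{good}.

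\paragraph{Proof of (iii).} Let $\Omega$ be the event in question, viewed as a subset of the chamber. Let $\xi\in\R^n$ have independent uniform entries in $[-1,1]$ on the window, and zero entries elsewhere. If $\chi$ is one such uniform variable, or a sum of two independent ones, then
\begin{equation}
\E\log|y+\chi|\ge\log|y|-\frac c{1+y^2}\qquad\text{for all real }y\ne0.
\end{equation}
For $|y|\ge4$, this follows from $\log(1+t)\ge t-t^2$ on $|t|\le1/2$. For $|y|\le4$, the left side is bounded below because $\chi$ has a bounded density.

Apply this to each factor $|s_i\pm s_{i'}|$ and $|s_i|$ of $p$ that involves the window. The Gaussian factors lose at most $c$ for each index of the window, and $W_s(s_i)\ge1$. So for $s\in\Omega$,
\begin{equation}
\E_\xi\log p(s+\xi)\ge\log p(s)-c\sum_lW_s(s_{j+l})\ge\log p(s)-cLk .
\end{equation}
Jensen's inequality gives $p(s)\le e^{cLk}\E_\xi p(s+\xi)$. Let $\Omega'$ be the set of all possible values of $s+\xi$ with $s\in\Omega$. For fixed $s'$ we have $\Prob_\xi(s'-\xi\in\Omega)\le\rho^k$, since each window entry of $\xi$ is confined to an interval of length $2\rho$. Integrating over $\Omega$, we obtain
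\begin{equation}\label{averaged}
\Prob(\Omega)\le e^{cLk}\rho^k\int_{\Omega'}p(s')\,ds' .
\end{equation}

It remains to count how often a configuration in the chamber occurs in $\Omega'$, up to signed permutation. A point $s'\in\Omega'$ has the following properties:
\begin{itemize}
\item its coordinates outside the window are positive and increasing;
\item $|s'_{j+l}-x_l|\le2$ for each $l$;
\item $\sum_lW_{s'}(x_l)\le cLk$.
\end{itemize}
By the first property, a point of $\Omega'$ in a given orbit is determined by its window coordinates. By the second, the $l$-th of these is one of the numbers $\pm s_i'$ within distance $2$ of $x_l$, and there are at most $5W_{s'}(x_l)$ such numbers. By the third property and the inequality of arithmetic and geometric means, an orbit has at most $(cL)^k$ points in $\Omega'$. The integral in \eqref{averaged} is therefore at most $(cL)^k$, which proves (iii).

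\end{document}
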